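# Exact almost complete rates for nonparametric regression with functional covariates and multivariate response

Claude

*Autonomous unpublished manuscript*

## Abstract

For a functional covariate and a $q$-dimensional response, kernel estimators are known to converge almost completely at a fixed point with rate $h^b+\{\log n/(n\phi_x(h))\}^{1/2}$. In this paper we find the best possible rate, including its constant. Given a known convex bound on the increments of the regression function and any norm on $R^q$, we define a radius $R_n(c)$ by comparing $q+1$ hypotheses. For every $c>2$ we construct an estimator whose error is almost completely at most $(1+o(1))R_n(c)$. The balls around the point need only have positive probability. The errors need only have locally uniformly integrable squares and an unknown covariance matrix with a nonsingular limit at the point. For $c<2$ and Gaussian errors, every estimator fails to attain $R_n(c)$ almost completely at a generic fixed regression function. Examples give the exact gain from correlated responses, and show that the vector can be strictly harder to estimate than each of its unit contrasts.

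**Keywords:** Functional covariates; Multivariate response; Almost complete convergence; Exact constants; Small ball probability; Optimal recovery

## 1 Introduction

Consider the prediction of the water, fat and protein contents of a piece of meat from its absorbance spectrum. The covariate is a curve and the response is a vector. The three contents need not depend on the curve with the same smoothness. They also make up almost all of the piece, so one expects their errors to be strongly dependent. It is natural to ask how accurately the vector can be estimated, and what is gained by treating its components together.

Omar and Wang (2017) studied this problem by extending the kernel method of Ferraty and Vieu (2006) to matrix weights. Their Theorem 3.1 states that

$$\|\hat r(x)-r(x)\|=O(h^b)+O_{a.co.}\Big(\sqrt{\frac{\log n}{n\phi_x(h)}}\Big),\tag{1}$$

where $b$ is a Hölder exponent, $h$ is the bandwidth and $\phi_x$ is the small ball probability. It assumes exponential moments and, for continuous kernels, a regularity condition on $\phi_x$. The bound does not show the effect of the covariance matrix or of unequal smoothness, and it has no matching lower bound.

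Two lines of earlier work are relevant. The first concerns orders of convergence. Ferraty et al. (2011) and Lian (2012) obtain upper bounds for functional responses, and Chowdhury and Chaudhuri (2020) find the best order for kernel estimators of Banach-valued parameters. For a scalar response, Mas (2012) gives minimax lower bounds and Chagny and Roche (2016) select the bandwidth adaptively. For Euclidean covariates, Ben-Hamou and Guyader (2023) and Im and Kurisu (2026) prove deviation bounds under two moments which are optimal up to constant factors.

The second line concerns exact constants. Sacks and Ylvisaker (1978), Donoho (1994) and Armstrong and Kolesár (2018) treat one linear functional, for which the hardest pair of hypotheses determines the optimal weights. Korostelev (1996) finds exact large deviation asymptotics in Gaussian Hölder regression. Puhalskii and Spokoiny (1998) give a general minimax bound for experiments that satisfy a large deviation principle. These are the closest results to ours. Here the target is a vector, the design is arbitrary so that no limit experiment need exist, and the errors may have heavy tails.

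In this paper we determine the exact almost complete rate at a fixed point, for fixed $q$ and a known smoothness bound, under hypotheses (H1)–(H3) below. The rate is a radius $R_n(c)$ with a threshold at $c=2$. Above the threshold it is attained, up to a factor $1+e^{-\sqrt{\log n}}$, by the centre of one confidence polytope which serves all norms at once. Below the threshold, with Gaussian errors, every estimator fails at a regression function that does not depend on $n$. Under the Hölder condition of Omar and Wang with constant $L$ and the Euclidean norm, $R_n(c)$ is the root $\delta$ of

$$nE\big(\delta-Ld^b(x,\mathcal X)\big)_+^2=c\,\lambda_{\max}(V)\log n,$$

where $V$ is the error covariance. This root is at most of the order of (1) for every choice of $h$. In general the answer does not follow from the scalar theory: we give an example with three Lipschitz components in which pairs of hypotheses give the wrong constant.

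Several tools are borrowed. The quantity $R_n(c)$ is a radius of information in the sense of optimal recovery (Micchelli and Rivlin, 1977). Estimators built from finitely many linear contrasts appear in Juditsky and Nemirovski (2020). Limiting the influence of large observations at a level tied to the confidence follows Catoni (2012). Lower bounds at a fixed regression function were studied for the integrated risk by Antos et al. (2000).

Section 2 describes the model and the estimator. Section 3 proves the upper and lower bounds, Section 4 works out three examples, and Section 5 lists what remains open.

## 2 Model and Estimation

Let $(\mathcal X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\mathcal X,Y)$, with

$$Y=r(\mathcal X)+\varepsilon,\qquad E(\varepsilon\mid\mathcal X)=0.$$

Here $Y\in R^q$, and $\mathcal X$ takes values in a space with a semi-metric $d$, symmetric and satisfying the triangle inequality, and its Borel $\sigma$-field. Fix a point $x$. Write $B(x,h)$ for the closed ball, and put $D=d(x,\mathcal X)$, $D_i=d(x,\mathcal X_i)$ and $\phi_x(h)=P(D\le h)$.

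The Euclidean norm is $|\cdot|$. For a positive definite matrix $V$, put $|v|_V=(v^tV^{-1}v)^{1/2}$ and let $\mathrm{dist}_V$ be the associated distance to a set. The error is measured by any nonzero seminorm $\|\cdot\|$, so that single components are included. A bounded set $S\subset R^q$ has radius

$$\mathrm{rad}(S)=\min_{m\in R^q}\ \sup_{\theta\in S}\|\theta-m\|,$$

and a minimiser is called a centre of $S$.

Smoothness is described by known sets $C(h)\subset R^q$, $h\ge0$, which are to contain the increments of $r$ at distance $h$ from $x$. They are compact, convex, symmetric about $0$ and nondecreasing in $h$. Each $C(h)$ with $h>0$ is a neighbourhood of $0$, and $\max_{v\in C(h)}|v|\to0$ as $h\to0$. In particular $C(0)=\{0\}$. The two main cases are

$$C(h)=\{v:\|v\|\le Lh^b\}\quad\text{for a norm }\|\cdot\|,\tag{2}$$

$$C(h)=\{v:|v_l|\le L_lh^{b_l},\ l=1,\dots,q\}.\tag{3}$$

Fix $\kappa>2$ and put $\gamma_n=e^{-\sqrt{\log n}}$. The estimator is built in three steps, in which all choices are made measurably.

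**1. Pilot estimates.** Among the first $n_0=\lfloor\sqrt n\rfloor$ observations, keep the $\lfloor n^{1/4}\rfloor$ nearest to $x$, breaking ties by index. Replace their responses by $Y_i1\{|Y_i|\le\log n\}$. Let $\tilde r$ be the mean of these vectors, and let $\hat V$ be their empirical covariance matrix plus $I/n$. In the rest of the construction and in its analysis, $i$ ranges over $n_0<i\le n$.

**2. Weights.** For a sequence $a=(a_i)$ in $R^q$, put

$$s(a)=\Big(\sum_i a_i^t\hat Va_i\Big)^{1/2},\qquad w(a)=\sum_i\max_{v\in C(D_i)}a_i^tv+s(a)\sqrt{\kappa\log n}.$$

Thus $w(a)$ is a bias bound plus a deviation bound for $\sum_ia_i^tY_i$. Let $\mathcal U$ be the $q^2$-dimensional space of tuples $U=(u_0,\dots,u_q)$ of vectors in $R^q$ with $\sum_ju_j=0$. Define

$$N(U)=\min\Big\{\sum_{j=0}^qw(a_{\cdot j}):\ \sum_ia_{ij}=u_j\text{ for all }j,\quad\sum_ja_{ij}=0\text{ for all }i\Big\}.\tag{4}$$

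The constraints are met by $a_{ij}=u_j/(n-n_0)$. Since $w$ is a norm, the minimum exists and $N$ is a norm on $\mathcal U$.

Take a $(\gamma_n/2)$-net $\mathcal N$ of the unit sphere of $N$. By the usual volume argument we can have

$$\#\mathcal N\le(1+4/\gamma_n)^{q^2}=n^{o(1)}.$$

For each $U\in\mathcal N$, fix a minimiser $a=a^U$ in (4). These choices use only $\hat V$ and the $D_i$.

**3. Confidence polytope.** For $U\in\mathcal N$ put

$$g_{ij}=\frac{\sqrt{\kappa\log n}}{s(a_{\cdot j})}\,a_{ij},\qquad\beta_i=\max_j|g_{ij}|,$$

with $g_{\cdot j}=0$ if $a_{\cdot j}=0$. Estimate $u_j^tr(x)$ by

$$T_j^U=u_j^t\tilde r+\sum_ia_{ij}^t(Y_i-\tilde r)\,1\{\beta_i|Y_i-\tilde r|\le1\}.$$

The truncation does not depend on $j$, so

$$\sum_jT^U_j=0.\tag{5}$$

For $t\ge1$ let

$$S(t)=\big\{\theta\in R^q:\ |u_j^t\theta-T_j^U|\le t\,w(a^U_{\cdot j})\ \text{ for all }U\in\mathcal N\text{ and all }j\big\}.$$

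These sets are nonempty for large $t$, and the proof of Lemma 3.3 shows that they are compact. Let $\hat S=S(\hat t)$, where $\hat t$ is the smallest $t\ge1$ with $S(t)\ne\emptyset$. The estimator $\hat r(x)$ is a centre of $\hat S$.

Only this last choice depends on the loss $\|\cdot\|$. No knowledge of $\phi_x$ or of the error law is used.

## 3 Asymptotic properties

A sequence of events holds almost completely (a.co.) if the probabilities of their complements are summable. We use the following hypotheses.

**(H1)** $\phi_x(h)>0$ for every $h>0$.

**(H2)** As $d(x,z)\to0$, $\mathrm{Cov}(Y\mid\mathcal X=z)$ tends to a positive definite matrix $V$. Moreover, for some $h_0>0$,

$$\lim_{K\to\infty}\ \sup_{z\in B(x,h_0)}E\big(|\varepsilon|^21\{|\varepsilon|>K\}\mid\mathcal X=z\big)=0.$$

**(H3)** $r(z)-r(x)\in C(d(x,z))$ for every $z$.

Hypothesis (H2) holds whenever $\varepsilon$ is independent of $\mathcal X$ with a finite nonsingular covariance matrix. In the model of Omar and Wang (2017), where the covariance is constant and invertible, their hypotheses imply (H1)–(H3) with the sets (2).

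For a tuple $\Theta=(\theta_0,\dots,\theta_q)$ of points of $R^q$, not necessarily distinct, define

$$J(\Theta)=\inf_y\ \max_{0\le j\le q}E\,\mathrm{dist}_V^2\big(\theta_j-y(D),C(D)\big),$$

where $y$ ranges over Borel maps from $[0,\infty)$ to $R^q$. Thus $J(\Theta)$ is small when one signal $y$ is nearly compatible with each of the values $r(x)=\theta_j$. For $c>0$ and $n\ge3$, the rate is

$$R_n(c)=\sup\{\mathrm{rad}(\Theta):\ nJ(\Theta)\le c\log n\}.\tag{6}$$

**Result B1.** *Assume (H1), and let $\Theta$ have diameter $\ell=\max_{j,k}|\theta_j-\theta_k|_V$.*

*(i) For every $h\ge0$ and $y\in R^q$ there is $y'\in\{y,\theta_0\}$ such that, for all $j$,*

$$\mathrm{dist}_V(\theta_j-y',C(h))\le\min\{\mathrm{dist}_V(\theta_j-y,C(h)),\,2\ell\}.$$

*If $C(h)$ contains every $\theta_j-\theta_0$, we may take $y'=\theta_0$, and the left side vanishes.*

*(ii) For some probability vector $\lambda$ we have $J(\Theta)\le EG(D)$, where*

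$$G(h)=\inf_{y\in R^q}\sum_j\lambda_j\,\mathrm{dist}_V^2(\theta_j-y,C(h)).$$

*The function $G$ is nonincreasing, and $G(0)\le\ell^2$.*

*(iii) If $nJ(\Theta)\le c\log n$, then for every $h>0$,*

$$\ell\le2\max_{v\in C(h)}|v|_V+2\sqrt{\frac{c\log n}{n\phi_x(h)}}.$$

*Hence the diameters of these tuples tend to zero uniformly as $n\to\infty$.*

*(iv) $R_n(c)$ is nonincreasing in $n$. For $c<c'$ we have $0<R_n(c)<R_n(c')\le\sqrt{c'/c}\,R_n(c)$.*

**Proof** (i) The last assertion is clear. In general, the $q+1$ distances at $y$ differ from each other by at most $\ell$, and those at $\theta_0$ are at most $\ell$. If one distance at $y$ exceeds $2\ell$, then all exceed $\ell$ and we take $y'=\theta_0$. Otherwise we take $y'=y$.

(ii) The function $\mathrm{dist}_V^2(v,C(h))$ is convex and continuous in $v$ and nonincreasing in $h$, hence jointly Borel. Consider the set of $t\in R^{q+1}$ for which some $y$ satisfies

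$$t_j>E\,\mathrm{dist}_V^2(\theta_j-y(D),C(D))\quad\text{for all }j.$$

It is nonempty, open, convex and closed upwards, and it does not contain $(J(\Theta),\dots,J(\Theta))$. Separation gives a probability vector $\lambda$ with

$$J(\Theta)\le\sum_j\lambda_jE\,\mathrm{dist}_V^2(\theta_j-y(D),C(D))$$

whenever all these expectations are finite. Choose $y(h)$ measurably from a countable dense set so that it attains $G(h)$ to within an arbitrary fixed tolerance. Applying (i) makes the expectations finite, and the inequality follows. Taking $y=\theta_0$ gives $G(0)\le\ell^2$.

(iii) On $\{D\le h\}$, the quantity $|\theta_j-\theta_k|_V$ is at most $2\max_{C(h)}|v|_V$ plus the distances from $\theta_j-y(D)$ and $\theta_k-y(D)$ to $C(D)$. Take $L^2$ norms conditionally on this event.

(iv) The first claim holds because $\log n/n$ decreases. The function $\sqrt J$ is Lipschitz and is invariant under a common translation of the $\theta_j$. By (iii), the admissible tuples with $\theta_0=0$ form a compact neighbourhood of zero. So the supremum in (6) is positive and attained, and a slight dilation of a maximiser is admissible for $c'$. Finally, $sC(h)\subset C(h)$ for $0\le s\le1$ gives $J(s\Theta)\le s^2J(\Theta)$, which proves the last inequality. ∎

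The upper bound is as follows.

**Theorem 3.1** *Assume (H1)–(H3), and let $c>\kappa>2$. Then, almost completely, $r(x)\in\hat S$ and, simultaneously for all seminorms,*

$$\|\hat r(x)-r(x)\|\le\mathrm{rad}(\hat S)\le(1+\gamma_n)R_n(c).$$

*If (H3) holds only with $MC(h)$ in place of $C(h)$, for an unknown $M\ge1$, the same estimator satisfies $\|\hat r(x)-r(x)\|\le3M(1+\gamma_n)R_n(c)$ a.co.*

**Proof** We treat a general $M\ge1$. Choose $\eta\in(0,1/4)$ with

$$(1+\eta)\kappa<(1-\eta)c,\qquad\kappa(1/2-3\eta)>1,\tag{7}$$

and put $A=1+6/\eta$. For $\rho>0$, let $\Omega_n$ be the event on which

$$|\tilde r-r(x)|\le\rho,\qquad(1+\eta)^{-1}V\le\hat V\le(1+\eta)V,\tag{8}$$

and on which every nonincreasing $G:[0,\infty)\to[0,\infty)$ satisfies

$$\sum_iG(D_i)\ge(1-\eta)\,nEG(D)-A\,G(0)\log n.\tag{9}$$

Lemmas 3.2–3.4 below show that, almost completely, $r(x)\in S(M)$ and

$$\mathrm{rad}(S(M))\le M(1+\gamma_n)R_n(c)$$

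for all seminorms. On this event $\hat S\subset S(M)$. If $M=1$, then $\hat S=S(1)$ and the first assertion follows. In general, comparing both $\hat r(x)$ and $r(x)$ with a point of $\hat S$ gives

$$\|\hat r(x)-r(x)\|\le\mathrm{rad}(\hat S)+2\,\mathrm{rad}(S(M))\le3\,\mathrm{rad}(S(M)).$$

It remains to prove the three lemmas, under the hypotheses of the theorem.

**Lemma 3.2** *For every $\rho>0$, $\Omega_n$ holds almost completely.*

**Proof** Put $Y'=Y1\{|Y|\le\log n\}$ and fix a tolerance. By (H2) and the continuity of $r$ at $x$, there is $h>0$ such that, for large $n$ and all $z\in B(x,h)$, the moments $E(Y'\mid\mathcal X=z)$ and $E(Y'Y'^t\mid\mathcal X=z)$ are within that tolerance of $r(x)$ and $V+r(x)r(x)^t$.

By Chernoff's bound, for large $n$ the neighbours used in Step 1 all lie in $B(x,h)$, except with probability at most $\exp\{-n_0\phi_x(h)/8\}$. Given the covariates, Hoeffding's inequality puts their first two empirical moments within the tolerance of their conditional means, except with probability $O(\exp\{-c_0n^{1/4}/\log^4n\})$ for some $c_0>0$. Both bounds are summable, which proves (8).

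For (9), we may use independent randomisation to write $D_i=F^{-1}(W_i)$, where $F^{-1}$ is the quantile function of $D$ and the $W_i$ are independent and uniform on $(0,1)$. Put

$$H(p)=\#\{i:W_i<p\},\qquad n'=n-n_0,\qquad s=\eta/2.$$

Since $Ee^{-sH(p)}\le\exp\{-n'p(s-s^2/2)\}$, Markov's inequality gives

$$P\{H(p)\le(1-s)n'p-3s^{-1}\log n\}\le n^{-3}.$$

Apply this at $p=1/n,2/n,\dots,1$ and use the monotonicity of $H$. For large $n$, with probability at least $1-n^{-2}$,

$$H(p)\ge(1-\eta)np-A\log n\quad\text{for all }p\in[0,1].$$

For nonincreasing $G$ we have $\#\{i:G(D_i)>t\}\ge H(P\{G(D)>t\})$. Integration over $0<t<G(0)$ gives (9). ∎

**Lemma 3.3** *For every $\rho>0$ and all large $n$, the following hold on $\Omega_n$.*

*(i) $\mathrm{rad}(S(t))\le t(1+\gamma_n)R_n(c)$ for every seminorm and every nonempty $S(t)$.*

*(ii) For every $U\in\mathcal N$, we have $\beta_i\le\rho$ for all $i$, and $\beta_i=0$ when $D_i\ge\rho$.*

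**Proof** We first identify the dual of (4). Let $\mathcal Z$ be the set of arrays $z=(z_{ij})$ of vectors in $R^q$ such that

$$\sum_i\mathrm{dist}^2_{\hat V}(z_{ij},C(D_i))\le\kappa\log n\quad\text{for every }j.$$

This is a symmetric convex body. Its elements are the arrays $v_{ij}+\xi_{ij}$ with $v_{ij}\in C(D_i)$ and $\sum_i|\xi_{ij}|_{\hat V}^2\le\kappa\log n$. Its support function is therefore $a\mapsto\sum_jw(a_{\cdot j})$.

Let $\mathcal M$ be the subspace of arrays of the form $z_{ij}=\theta_j-y_i$. Such an array determines $\Theta$ up to a common translation. Let $\mathcal K$ be the set of tuples arising from $\mathcal Z\cap\mathcal M$. Modulo translations, $\mathcal K$ is compact and convex.

For $U\in\mathcal U$, the expression $\sum_ju_j^t\theta_j$ is a well defined linear functional on $\mathcal M$. The functional $\sum_{i,j}a_{ij}^tz_{ij}$ extends it exactly when $a$ satisfies the constraints in (4). The Hahn–Banach theorem, for the norm with unit ball $\mathcal Z$, gives

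$$N(U)=\max_{\Theta\in\mathcal K}\sum_ju_j^t\theta_j.\tag{10}$$

Now take $\theta_0,\dots,\theta_q\in S(t)$. By (5), every $U\in\mathcal N$ satisfies

$$\sum_ju_j^t\theta_j\le\sum_jT_j^U+t\sum_jw(a^U_{\cdot j})=t.$$

By the net property, the supremum of the left side over $N(U)=1$ is at most $t/(1-\gamma_n/2)\le t(1+\gamma_n)$. Since $\mathcal U$ is the dual of the space of tuples modulo translations, (10) yields

$$(\theta_0,\dots,\theta_q)\in t(1+\gamma_n)\mathcal K.\tag{11}$$

This holds for every sample, and shows in particular that $S(t)$ is bounded.

From now on we work on $\Omega_n$. For fixed $h>0$ and large $n$, (9) shows that at least $n\phi_x(h)/2$ of the $D_i$ are at most $h$. The argument of Result B1(iii), applied to the empirical distribution, then bounds the diameter of every tuple in $\mathcal K$ by a deterministic $\ell_n\to0$. By (8), we may take the same $\ell_n$ for $|\cdot|_V$ and $|\cdot|_{\hat V}$.

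(i) Take $\Theta\in\mathcal K$ and let $G$ be given by Result B1(ii). By (8), $\mathrm{dist}_V^2\le(1+\eta)\mathrm{dist}_{\hat V}^2$, so $\sum_iG(D_i)\le(1+\eta)\kappa\log n$. Hence (9) gives

$$(1-\eta)nJ(\Theta)\le\{(1+\eta)\kappa+A\ell_n^2\}\log n.$$

By (7), $nJ(\Theta)\le c\log n$ for large $n$. It follows from (11) that any $q+1$ points of $S(t)$ have radius at most $t(1+\gamma_n)R_n(c)$.

Thus any $q+1$ closed balls of that radius centred in $S(t)$ have a common point. These balls are compact and convex in the quotient of $R^q$ by the null space of the seminorm. By Helly's theorem they all have a common point, which proves (i).

(ii) Take $z\in\mathcal Z\cap\mathcal M$ attaining the maximum in (10). Modify its $y_i$ by Result B1(i), used with $\hat V$. The array is still a maximiser. Write $z_{ij}=v_{ij}+\xi_{ij}$, where $v_{ij}$ is the point of $C(D_i)$ nearest to $z_{ij}$ for $|\cdot|_{\hat V}$.

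Then $|\xi_{ij}|_{\hat V}\le2\ell_n$. For large $n$, $C(\rho)$ contains every $\theta_j-\theta_0$, so $\xi_{ij}=0$ when $D_i\ge\rho$. For $a=a^U$ we have

$$\sum_jw(a_{\cdot j})=N(U)=\sum_j\Big(\sum_ia_{ij}^tv_{ij}+\sum_ia_{ij}^t\xi_{ij}\Big).$$

Each inner sum is at most the corresponding term of $w(a_{\cdot j})$, so equality holds for each of them. In particular,

$$\sum_ia_{ij}^t\xi_{ij}=s(a_{\cdot j})\sqrt{\kappa\log n}.$$

If $a_{\cdot j}\ne0$, the equality case of the Cauchy–Schwarz inequality gives $g_{ij}=\hat V^{-1}\xi_{ij}$. Together with (8), this proves (ii). ∎

**Lemma 3.4** *Almost completely, $r(x)\in S(M)$.*

**Proof** Condition on the pilot sample, the covariates and the randomisation in Lemma 3.2, and work on $\Omega_n$. All expectations in this proof are conditional. Fix $U\in\mathcal N$ and $j$ with $a_{\cdot j}\ne0$; the other constraints defining $S(M)$ are trivial. Put

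$$\zeta_i=Y_i-\tilde r,\qquad Z_i=g_{ij}^t\zeta_i1\{\beta_i|\zeta_i|\le1\},\qquad Z=\sum_i(Z_i-g_{ij}^tE\zeta_i).$$

Then

$$T_j^U-u_j^tr(x)=\sum_ia_{ij}^t\{r(\mathcal X_i)-r(x)\}+\frac{s(a_{\cdot j})}{\sqrt{\kappa\log n}}\,Z.$$

If $|Z|\le\kappa\log n$, the right side has absolute value at most $Mw(a_{\cdot j})$.

We have $|Z_i|\le1$, and $e^t\le1+t+t^2/2+|t|^3$ for $|t|\le1$. Also,

$$|EZ_i-g_{ij}^tE\zeta_i|\le\beta_i^2E\big[|\zeta_i|^21\{\beta_i|\zeta_i|>1\}\big],\qquad E|Z_i|^3\le\beta_i^3E\big[|\zeta_i|^31\{\beta_i|\zeta_i|\le1\}\big].$$

By conditional independence,

$$\log Ee^{\pm Z}\le\frac12\sum_iE(g_{ij}^t\zeta_i)^2+\sum_i\beta_i^2E\big[|\zeta_i|^2\min(1,\beta_i|\zeta_i|)\big].\tag{12}$$

By Lemma 3.3(ii), only indices with $D_i<\rho$ contribute, and $\beta_i\le\rho$. If $\rho$ is small, (H2) and (8) give $E\zeta_i\zeta_i^t\le(1+\eta)^2\hat V$ for these indices. Since $\sum_ig_{ij}^t\hat Vg_{ij}=\kappa\log n$, the first term of (12) is at most $\frac12(1+\eta)^2\kappa\log n$.

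For the second term, note that

$$\sum_i\beta_i^2\le\frac{2(q+1)\kappa\log n}{\lambda_{\min}(V)}.$$

By uniform integrability, $E[|\zeta_i|^2\min(1,\rho|\zeta_i|)]$ tends to zero with $\rho$, uniformly over the contributing indices. So the second term is at most $\eta\kappa\log n$ for a small fixed $\rho$.

Therefore $\log Ee^{\pm Z}\le(1/2+3\eta)\kappa\log n$, and

$$P(|Z|>\kappa\log n)\le2n^{-\kappa(1/2-3\eta)}.$$

There are $n^{o(1)}$ pairs $(U,j)$, so the union bound is summable by (7). With Lemma 3.2, this proves the lemma and completes the proof of Theorem 3.1. ∎

We next show that $2$ is the exact threshold. Let $\mathcal R$ be the set of bounded Borel functions satisfying (H3), with the uniform distance. It is complete, so by Baire's theorem the complement of a meagre subset is dense, and in particular nonempty.

**Theorem 3.5** *Assume (H1), and let $\varepsilon\sim N(0,V)$ be independent of $\mathcal X$, with $V$ positive definite. Let $\check r_n$ be any sequence of estimators, which may use $V$, the sets $C(h)$ and the law of $\mathcal X$. Then, for every $r$ outside a meagre subset of $\mathcal R$ and every $0<c<2$,*

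$$\sum_{n\ge3}P_r\big(\|\check r_n-r(x)\|>R_n(c)\big)=\infty.$$

**Proof** By monotonicity it is enough to treat each rational $c<2$. Denote the series by $\Sigma(r)$. For fixed $n$, the law of the sample is continuous in $r$ for total variation. The events are defined by strict inequalities, so Fatou's lemma shows that $\Sigma$ is lower semicontinuous.

It therefore suffices to show that each closed set $\{\Sigma\le K\}$ has empty interior. Suppose that one of them contains a nonempty open set $O$.

*Choice of a base function.* Take a function in $O$, replace it on a small ball around $x$ by its value at $x$, and multiply it by a number $s<1$ close to $1$. This gives $r_*\in O\cap s\mathcal R$ which is constant on some $B(x,\rho)$. Decrease $\rho$ so that $O$ contains every member of $\mathcal R$ within distance $2\max_{C(\rho)}|v|$ of $r_*$.

*Construction of $q+1$ alternatives.* Choose $c<c_1<c_2<c_3<2$ and a large integer $k$. By Result B1(iv), there are a tuple $\Theta$ with $\theta_0=0$ and a Borel map $y$ such that

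$$\mathrm{rad}(\Theta)>R_k(c),\qquad k\max_jE\,\mathrm{dist}_V^2(\theta_j-y(D),C(D))\le c_1\log k.$$

By Result B1(iii), every $\theta_j$ lies in $(1-s)C(\rho)$ when $k$ is large. By Result B1(i), we may assume that all the distances above are at most $1$, and that $y(h)=0$ for $h\ge\rho$.

Let $\Pi_h$ be the projection onto $C(h)$ for $|\cdot|_V$. It is jointly Borel, since $\Pi_hv=v-\frac12V\nabla_v\mathrm{dist}_V^2(v,C(h))$. With $h=d(x,z)$, put

$$f_j(z)=\theta_j-\Pi_h(\theta_j-y(h)),\qquad r^{(j)}=r_*+f_j.$$

Then $f_j(x)=\theta_j$, $f_j(z)=0$ for $h\ge\rho$, and $|f_j|\le2\max_{C(\rho)}|v|$. For $h<\rho$, the increment $r^{(j)}(z)-r^{(j)}(x)$ equals $-\Pi_h(\theta_j-y(h))\in C(h)$. For $h\ge\rho$, it lies in $sC(h)+(1-s)C(\rho)\subset C(h)$. Hence every $r^{(j)}$ belongs to $O$.

*Change of measure.* Let $k\le n\le(c_2/c_1)k$, and put

$$Q_j=\sum_{i=1}^n|f_j(\mathcal X_i)-y(D_i)|_V^2.$$

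Its summands are the squared distances above. So its mean and its variance are at most $c_2\log k$. By Chebyshev's inequality, $\max_jQ_j\le c_3\log k$ with probability at least $1/2$ when $k$ is large.

Condition on such covariates. Let $P_*$ be the law of independent Gaussian responses with means $r_*(\mathcal X_i)+y(D_i)$ and covariance $V$. Since $\mathrm{rad}(\Theta)>R_k(c)\ge R_n(c)$, the events

$$B_j=\{\|\check r_n-r^{(j)}(x)\|>R_n(c)\},\qquad j=0,\dots,q,$$

cover the sample space. One of them has $P_*(B_j)\ge1/(q+1)$. By the Neyman–Pearson lemma, its conditional probability under $r^{(j)}$ is at least $\Phi\{\Phi^{-1}(1/(q+1))-\sqrt{Q_j}\}$, where $\Phi$ is the standard normal distribution function. Consequently

$$\sum_jP_{r^{(j)}}(B_j)\ge\frac12\Phi\Big\{\Phi^{-1}\Big(\frac1{q+1}\Big)-\sqrt{c_3\log k}\Big\}=k^{-c_3/2+o(1)}.$$

The same functions $r^{(j)}$ serve for all $n$ in the stated range. Summing over these $n$ gives

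$$(q+1)K\ge\sum_j\Sigma(r^{(j)})\ge k^{1-c_3/2+o(1)},$$

which is false for large $k$. ∎

By Result B1(iv), the two theorems imply that for every $\eta\in(0,1)$ the rate $(1+\eta)R_n(2)$ is attainable almost completely throughout the model, while $(1-\eta)R_n(2)$ is not.

We now specialise to the setting of (1). Let $\sigma>0$, and let $\omega$ be nondecreasing and positive on $(0,\infty)$, with $\omega(0)=\omega(0+)=0$. Write $\delta_n(c;\omega,\sigma)$ for the positive root of

$$nE(\delta-\omega(D))_+^2=c\sigma^2\log n.\tag{13}$$

**Corollary 3.6** *Assume (H1), let $C(h)$ be given by (2), and measure the error in the same norm. Put $\sigma=\max\{\|v\|:|v|_V\le1\}$, so that $\sigma^2=\lambda_{\max}(V)$ for the Euclidean norm.*

*(i) We have*

$$R_n(c)=\delta_n(c;Lh^b,\sigma)\le\inf_{h>0}\Big\{Lh^b+\sigma\sqrt{\frac{c\log n}{n\phi_x(h)}}\Big\}.$$

*(ii) If $b\le1$, Theorem 3.5 also holds with $\mathcal R$ replaced by the class $\mathcal H$ of bounded functions with $\|r(z)-r(z')\|\le Ld^b(z,z')$ for all $z,z'$.*

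**Proof** (i) Let $\delta$ be the root, and put $g=(\delta-LD^b)_+$. Choose $e$ with $\|e\|=1$ and $|e|_V=1/\sigma$. Then $\mathrm{dist}_V(\pm\delta e,C(D))\le g/\sigma$. So the pair $\pm\delta e$, with $y=0$, shows that $R_n(c)\ge\delta$.

Conversely, for any $\Theta$ and $y$,

$$\|\theta_j-y(D)\|\le LD^b+\sigma\,\mathrm{dist}_V(\theta_j-y(D),C(D)).$$

Take $E\{g\,y(D)\}/Eg$ as a candidate centre, apply the Cauchy–Schwarz inequality, and let $y$ approach the infimum defining $J$. If $nJ(\Theta)\le c\log n$, this gives

$$\mathrm{rad}(\Theta)\,Eg\le E(gLD^b)+\sigma\sqrt{Eg^2\,J(\Theta)}\le E(gLD^b)+Eg^2=\delta\,Eg.$$

The bound by the infimum follows from $Eg^2\ge\phi_x(h)(\delta-Lh^b)_+^2$.

(ii) The class $\mathcal H$ is complete, and only the first two steps of the proof of Theorem 3.5 change. Put $t(z)=Ld^b(x,z)$, so that $|t(z)-t(z')|\le Ld^b(z,z')$. For $r\in\mathcal H$ and $\eta,t_0>0$, define

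$$\chi(t)=\min\{1,\eta\log_+(t/t_0)\},\qquad\bar r(z)=r(x)+\chi(t(z))\{r(z)-r(x)\}.$$

If $t=t(z)\le t'=t(z')$, then

$$\|\bar r(z')-\bar r(z)\|\le Ld^b(z,z')+t\{\chi(t')-\chi(t)\}\le(1+\eta)Ld^b(z,z'),$$

because $t\log(t'/t)\le t'-t$. Also $\|\bar r(z)-r(z)\|\le t_0e^{1/\eta}$. Hence $r_*=\bar r/(1+2\eta)$ can be made arbitrarily close to $r$. It is constant on some $B(x,\rho)$, and lies in $s\mathcal H$ for some $s<1$.

Now take $y=0$ and the two alternatives

$$f_\pm(z)=\pm(\delta-t(z))_+e,\qquad\delta=R_k(c_1)>R_k(c).$$

They belong to $\mathcal H$, tend to zero uniformly, and vanish outside $B(x,\rho/2)$ for large $k$. The Hölder condition for $r_*+f_\pm$ is immediate for two points in $B(x,\rho)$, and for two points outside $B(x,\rho/2)$. Any other pair has $d(z,z')\ge\rho/2$, and its increment is at most $sLd^b(z,z')+\delta\le Ld^b(z,z')$ for large $k$. Finally, $kE|f_\pm(\mathcal X)|_V^2=c_1\log k$, so the change of measure applies as before. ∎

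Thus, under (H1), (H2) and a Hölder condition with known exponent, $\hat r(x)$ satisfies (1) for every bandwidth sequence, even if the Hölder constant is unknown. When that constant is known, Theorems 3.1 and 3.5 also identify the best constant in the rate.

## 4 Examples

This section evaluates the rate and compares it with the bound obtained from pairs of hypotheses. Put

$$\mathcal E_n=\{\theta:nE\,\mathrm{dist}_V^2(\theta,C(D))\le c\log n\},\qquad\Delta_n(c)=\max_{\theta\in\mathcal E_n}\|\theta\|.$$

If $\theta\in\mathcal E_n$, the pair $\pm\theta$ is admissible in (6). Conversely, if $\Theta$ is admissible, convexity and symmetry give $(\theta_j-\theta_k)/2\in\mathcal E_n$. Hence

$$\Delta_n(c)\le R_n(c)\le2\Delta_n(c).$$

For a contrast, $\|\theta\|=|u^t\theta|$, the radius of a set is half its diameter, and so $R_n(c)=\Delta_n(c)$.

We need two further facts. First, suppose that $a^tVa\le\sigma^2$ and that $|a^tv|\le\omega(h)$ on $C(h)$. Then $|a^t\theta|\le\omega(D)+\sigma\,\mathrm{dist}_V(\theta,C(D))$, so

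$$|a^t\theta|\le\delta_n(c;\omega,\sigma)\quad\text{for all }\theta\in\mathcal E_n.\tag{14}$$

Second, suppose that $\phi_x(h)\sim ph^\tau$ and $\omega(h)\sim Lh^b$ as $h\to0$, with $p,\tau>0$. This behaviour of $\phi_x$ is typical of projection semi-metrics. Put $\alpha=\tau/b$. The identity $E(\delta-\omega(D))_+^2=\int_0^\delta2(\delta-t)P\{\omega(D)\le t\}\,dt$ gives

$$\delta_n(c;\omega,\sigma)\sim\Big\{\frac{(\alpha+1)(\alpha+2)L^\alpha c\,\sigma^2\log n}{2pn}\Big\}^{1/(2+\alpha)}.\tag{15}$$

**Example 1 (Brownian covariate).** Let $\mathcal X$ be Brownian motion on $[0,1]$, let $d$ be the uniform distance, and let $x=0$. Take the setting of Corollary 3.6 with $b=1$. It is classical that $\phi_x(h)\sim(4/\pi)e^{-\pi^2/(8h^2)}$ (Feller, 1971, Chapter X).

Write $\delta=Lh$ and $z=\pi^2/(8h^2)$. Substituting $t=h-4h^3v/\pi^2$ and using dominated convergence, we get

$$E(\delta-LD)_+^2=2L^2\int_0^h(h-t)\phi_x(t)\,dt\sim2L^2\phi_x(h)\Big(\frac{4h^3}{\pi^2}\Big)^2\sim\frac{\pi L^2e^{-z}}{4z^3}.$$

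Solving (13) gives

$$R_n(c)=\frac{\pi L}{\sqrt8}\Big\{\log n-4\log\log n+\log\frac{\pi L^2}{4c\sigma^2}+o(1)\Big\}^{-1/2}.$$

Since $\gamma_n\log n\to0$, the factor $1+\gamma_n$ is absorbed in the $o(1)$. The threshold $c=2$ therefore fixes all three terms in the braces, including the one through which the noise enters.

**Example 2 (the gain from correlation).** Take the sets (3) with $b_1<\dots<b_q$, and let $\phi_x(h)\sim ph^\tau$. Let $s_l^2$ be the residual variance, under $V$, in the linear regression of the $l$th error on errors $l+1,\dots,q$. Then the rate for the $l$th component is

$$R_n^{(l)}(c)\sim\delta_n(c;L_lh^{b_l},s_l).\tag{16}$$

To prove this, let $a$ be the coefficient vector of that residual. Thus $a_l=1$, $a_j=0$ for $j<l$, $(Va)_j=0$ for $j>l$, and $a^tVa=(Va)_l=s_l^2$. Let $\delta$ be the right side of (16).

On $\mathcal E_n$, (14) and (15) give $|\theta_j|=o(\delta)$ for $j>l$. They also give $|a^t\theta|\le(1+o(1))\delta$, because $\sum_j|a_j|L_jh^{b_j}\sim L_lh^{b_l}$. Hence $|\theta_l|\le(1+o(1))\delta$.

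Conversely, $e=Va/s_l^2$ has $e_l=1$, $e_j=0$ for $j>l$, and $|e|_V=1/s_l$. Since $b_j<b_l$ for $j<l$, for large $n$ the point $\min(\delta,L_lh^{b_l})e$ lies in $C(h)$ for every $h$. Hence $\delta e\in\mathcal E_n$, which proves (16).

For the Euclidean norm, $R_n^{(1)}\le R_n\le\sum_lR_n^{(l)}$, so $R_n(c)\sim R_n^{(1)}(c)$, with $s_1^2=1/(V^{-1})_{11}$.

The best method that sees only the $l$th response is described by our theorems with $q=1$, and has $V_{ll}$ in place of $s_l^2$. Joint estimation therefore multiplies its error asymptotically by exactly

$$(s_l^2/V_{ll})^{b_l/(2b_l+\tau)}.$$

To first order, a component gains from the smoother components and from no others.

**Example 3 (pairs of hypotheses are not enough).** Let $q=3$, $C(h)=[-h,h]^3$ and $\phi_x(h)\sim ph^\tau$, and use the Euclidean norm. Put

$$\iota=(1,1,1)^t,\qquad P=I-\iota\iota^t/3,\qquad V=P+\nu^2(I-P).$$

For small $\nu>0$ the three errors nearly sum to zero, as suggested by the motivating example.

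We first bound $\Delta_n(c)$. Let $u\perp\iota$ be a unit vector, and let $m$ be its median coordinate. Then $|m|\le1$, and $a=u-m\iota$ satisfies

$$\sum_l|a_l|=\max_lu_l-\min_lu_l\le\sqrt2,\qquad a^tVa\le1+3\nu^2.$$

Choosing $u$ along $P\theta$ gives $|\theta|\le|a^t\theta|+2|\iota^t\theta|$. Applying (14) to $a$ and to $\iota$, we obtain

$$\Delta_n(c)\le\delta_n\big(c;\sqrt2\,h,\sqrt{1+3\nu^2}\big)+2\,\delta_n\big(c;3h,\sqrt3\,\nu\big).$$

Next, let $z_1,z_2,z_3$ be the permutations of $(1,1,-1)^t$. The points $Pz_j=z_j-\iota/3$ form an equilateral triangle of circumradius $\sqrt{8/3}$. Put

$$\delta=\delta_n\big(c;\sqrt{8/3}\,h,1\big),\qquad t=\delta\sqrt{3/8},\qquad\theta_j=tPz_j,\qquad y(h)=-\min(h,t)\,\iota/3.$$

Then $\min(h,t)z_j\in C(h)$, and

$$\theta_j-y(h)-\min(h,t)z_j=(t-h)_+Pz_j.$$

The right side has $|\cdot|_V$ norm $(\delta-\sqrt{8/3}\,h)_+$. So the triangle is admissible in (6), and $R_n(c)\ge\delta$. By (15),

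$$\liminf_{\nu\to0}\ \liminf_{n\to\infty}\frac{R_n(c)}{\Delta_n(c)}\ge(4/3)^{\tau/(4+2\tau)}>1.$$

Fix a small $\nu$ and a small $\eta>0$, and take Gaussian errors. By Theorem 3.1, all unit contrasts of $r(x)$ can be estimated simultaneously to within $(1+\eta)\Delta_n(2)$, almost completely. By Theorem 3.5, no estimator of the vector $r(x)$ has that accuracy throughout $\mathcal R$.

## 5 Conclusion

Under (H1)–(H3), the best almost complete rate for a multivariate regression function at a point is $R_n(2)$, with leading constant one. This covers any law of the covariate that charges the balls around the point, and any norm on the response. It is approached without exponential moments and without knowledge of the covariance matrix. Under one Hölder condition in the norm of the loss, the covariance enters through a single number. Under componentwise conditions, correlation can reduce the error, and the vector problem can be harder than all of its scalar projections.

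Three questions remain open. The theorems do not decide the boundary case $c=2$. The exact constant is obtained for known sets $C(h)$, and we have not determined the cost of adapting to them. Finally, the estimator solves $n^{o(1)}$ convex programs for fixed $q$, but this number grows quickly with $q$, so a simpler procedure with the same accuracy would be useful in practice.

## References

Antos, A., Györfi, L., and Kohler, M. (2000). Lower bounds on the rate of convergence of nonparametric regression estimates. *Journal of Statistical Planning and Inference*, 83(1), 91–100.

Armstrong, T. B., and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica*, 86(2), 655–683.

Ben-Hamou, A., and Guyader, A. (2023). On deviation probabilities in non-parametric regression with heavy-tailed noise. arXiv:2301.10498.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48(4), 1148–1185.

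Chagny, G., and Roche, A. (2016). Adaptive estimation in the functional nonparametric regression model. *Journal of Multivariate Analysis*, 146, 105–118.

Chowdhury, J., and Chaudhuri, P. (2020). Convergence rates for kernel regression in infinite-dimensional spaces. *Annals of the Institute of Statistical Mathematics*, 72, 471–509.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics*, 22(1), 238–270.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II. Second ed., Wiley, New York.

Ferraty, F., Laksaci, A., Tadj, A., and Vieu, P. (2011). Kernel regression with functional response. *Electronic Journal of Statistics*, 5, 159–171.

Ferraty, F., and Vieu, P. (2006). *Nonparametric Functional Data Analysis: Theory and Practice*. Springer, New York.

Im, C. J., and Kurisu, D. (2026). Robust local Fréchet regression: nonasymptotic theory and minimax optimality. arXiv:2610.23757.

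Juditsky, A., and Nemirovski, A. (2020). On polyhedral estimation of signals via indirect observations. *Electronic Journal of Statistics*, 14(1), 458–502.

Korostelev, A. (1996). A minimaxity criterion in nonparametric regression based on large-deviations probabilities. *Annals of Statistics*, 24(3), 1075–1083.

Lian, H. (2012). Convergence of nonparametric functional regression estimates with functional responses. *Electronic Journal of Statistics*, 6, 1373–1391.

Mas, A. (2012). Lower bound in regression for functional data by representation of small ball probabilities. *Electronic Journal of Statistics*, 6, 1745–1778.

Micchelli, C. A., and Rivlin, T. J. (1977). A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*, 1–54. Plenum, New York.

Omar, K. M. T., and Wang, B. (2017). Nonparametric regression method with functional covariates and multivariate response. Manuscript, University of Leicester.

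Puhalskii, A., and Spokoiny, V. (1998). On large-deviation efficiency in statistical inference. *Bernoulli*, 4(2), 203–272.

Sacks, J., and Ylvisaker, D. (1978). Linear estimation for approximately linear models. *Annals of Statistics*, 6(5), 1122–1137.
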